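# A short proof of the stability and accuracy of random least squares on downward closed polynomial spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chkifa, Cohen, Migliorati, Nobile and Tempone showed that least squares on a downward closed polynomial space of dimension $m$ is stable and near-optimal, in any number of variables, once the number $n$ of independent samples satisfies $n/\ln n\gtrsim m^q$. Here $q=2$ for the uniform measure on the cube and $q=\ln3/\ln2$ for the Chebyshev measure. We give a short self-contained proof, for bounded Hilbert space-valued functions observed exactly or with centered noise. The exponent $2$ comes from counting pairs of multi-indices, with no induction. The exponent $\ln3/\ln2$ comes from the triangle inequality, and the concentration of the Gram matrix from a scalar differential inequality. All the error estimates hold under the original sampling condition. The upper bound $3/2$ on the Gram matrix is proved with the constant given by a later correction of Cohen, Davenport and Leviatan.

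**Keywords:** least squares, lower sets, Nikolskii inequality, random sampling, parametric PDEs.

**AMS classification:** 41A10, 41A17, 41A25, 65N35.

## 1 Introduction

A parametric or stochastic PDE $\mathcal D(u,y)=0$ defines a map $y\mapsto u(y)$ from a parameter domain into a real Hilbert space $X$. We take the domain to be $\Gamma=[-1,1]^d$, where $d$ may be infinite, and equip it with a probability measure $\rho$. The task is to recover $u$ from its values at random points, with the error measured in the norm $\|\cdot\|$ of $L^2(\Gamma,X,\rho)$.

Let $\mathcal F$ be the set of finitely supported multi-indices $\nu=(\nu_j)_{j\le d}$ with entries in $\mathbb N_0$, ordered coordinatewise. For a finite set $\Lambda\subset\mathcal F$, put $\mathbb P_\Lambda:=\operatorname{span}\{y^\nu:\nu\in\Lambda\}$ and $X_\Lambda:=X\otimes\mathbb P_\Lambda$.

**Definition 1.** *A set $\Lambda\subset\mathcal F$ is downward closed, or lower, if it contains every $\mu\in\mathcal F$ that lies below one of its elements.*

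The data are independent copies $(y^i,z^i)_{i\le n}$ of a pair $(y,z)$ with
$$y\sim\rho,\qquad z=u(y)+\eta,\qquad \mathbb E(\eta\,|\,y)=0,\qquad \mathbb E(\|\eta\|_X^2\,|\,y)\le\sigma^2 .$$
The estimator $w$ minimizes $\sum_i\|z^i-v(y^i)\|_X^2$ over $v\in X_\Lambda$. We set $w=0$ when the minimizer is not unique. If $\|u(y)\|_X\le L$ on $\Gamma$, then $\tilde w(y)$ denotes the projection of $w(y)$ onto the ball of radius $L$ in $X$. We write
$$\|v\|_n^2:=\frac1n\sum_{i=1}^n\|v(y^i)\|_X^2,\qquad e_\Lambda:=\inf_{v\in X_\Lambda}\|u-v\|,\qquad e_{\Lambda,\infty}:=\inf_{v\in X_\Lambda}\|u-v\|_{L^\infty(\Gamma,X)},$$
and, for $r>0$,
$$\zeta:=\frac{1-\ln2}{2},\qquad \kappa:=\frac{\zeta}{1+r},\qquad \kappa^*:=\frac{3\ln(3/2)-1}{2+2r}<\kappa .$$

The objective of this paper is a simpler proof of the main result of [1], which we state as follows.

**Theorem 1.** *Let $\rho$ be the uniform measure and $q=2$, or the tensorized Chebyshev measure and $q=\ln3/\ln2$. Let $\Lambda$ be a lower set of finite cardinality $m\ge1$. Let $r>0$ and $n\ge2$ satisfy*
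$$\frac n{\ln n}\ge\frac{m^q}{\kappa}.\tag{1}$$

*(i) With probability at least $1-2n^{-r}$,*
$$\tfrac12\|v\|^2\le\|v\|_n^2\le\tfrac53\|v\|^2\quad\text{for all }v\in X_\Lambda .$$
*If (1) holds with $\kappa^*$ in place of $\kappa$, then $5/3$ may be replaced by $3/2$.*

*(ii) If $\|u(y)\|_X\le L$ on $\Gamma$, then, with $\epsilon(n):=4\kappa/\ln n$,*
$$\mathbb E\|u-\tilde w\|^2\le(1+\epsilon(n))\,e_\Lambda^2+4L^2n^{-r}+4\sigma^2\frac mn .$$

*(iii) If $u$ is bounded and $\eta=0$, then with probability at least $1-n^{-r}$,*
$$\|u-w\|\le(1+\sqrt2)\,e_{\Lambda,\infty},$$
*and the inequality is strict unless $e_{\Lambda,\infty}=0$.*

Parts (ii) and (iii) contain the estimates (31), (32), (34) and (82)–(84) of [1] for these spaces, with slightly smaller constants. Part (i) differs from [1, (30)] in one constant, because [1] pairs the upper bound $3/2$ with $\kappa$. That pairing was quoted from the first version of [3], whose authors have since corrected $\kappa$ to $\kappa^*$. We prove the corrected statement and do not claim the uncorrected one. Our proofs of (ii) and (iii) use only the lower bound, so these parts keep the original $\kappa$.

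The univariate case was treated in [3, 4]. The passage to arbitrary lower sets in [1] has two ingredients.

1. The first is the bound $K(\mathbb P_\Lambda)\le m^q$ for the quantity defined in (2) below. It originates in [2] for the uniform measure and in [1] for the Chebyshev measure. It was extended to certain Jacobi measures in [5], and later work such as [6, 7] quotes it from these sources. The proofs known to us are inductions over the slices of $\Lambda$, each closed by an algebraic inequality designed for the measure at hand.
2. The second is the matrix Chernoff inequality [8, 9], imported through [3]. Its usual proofs rest on the Golden–Thompson inequality or on Lieb's concavity theorem.

We prove both ingredients directly. For the uniform measure, the first becomes the inclusion of a set of pairs in $\Lambda\times\Lambda$. For the Chebyshev measure, it reduces to the univariate case by the triangle inequality. The second follows from an inequality $f''\le Kf'$ for a function of one real variable.

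We study the Gram matrix of a general space in §2 and polynomial spaces in §3. The proof of Theorem 1 is completed in §4. In §5 we deduce the convergence rate of [1] for elliptic problems with inclusions, from the same assumption on the Legendre coefficients.

## 2 Discrete least squares in a general space

Let $V$ be spanned by bounded real functions $\varphi_1,\dots,\varphi_m$ that are orthonormal in $L^2(\Gamma,\rho)$. With $\varphi:=(\varphi_1,\dots,\varphi_m)^T$, define
$$K=K(V):=\sup_{y\in\Gamma}|\varphi(y)|^2,\qquad \mathbf G:=\frac1n\sum_{i=1}^n\varphi(y^i)\varphi(y^i)^T.\tag{2}$$
Orthonormality means that $\mathbb E\,\varphi(y)\varphi(y)^T=\mathbf I$. In particular $\mathbb E|\varphi(y)|^2=m\le K$.

We use the trace-exponential method of Ahlswede and Winter [8]. The next lemma is what the Golden–Thompson inequality would give in their argument. For a perturbation of rank one, it needs only Hölder's inequality.

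**Lemma 1.** *Let $A$ be a real symmetric matrix, let $|x|^2\le K$, and let $\theta\in\mathbb R$. Then*
$$\operatorname{tr}e^{A+\theta xx^T}\le\operatorname{tr}e^A+\frac{e^{\theta K}-1}{K}\,x^Te^Ax .$$

**Proof:** Put $B=A+txx^T$ and $f(t)=\operatorname{tr}e^B$. Duhamel's formula $\frac d{dt}e^B=\int_0^1e^{sB}xx^Te^{(1-s)B}ds$ gives
$$f'(t)=x^Te^Bx,\qquad f''(t)=\int_0^1(x^Te^{sB}x)(x^Te^{(1-s)B}x)\,ds .$$
Hölder's inequality in an eigenbasis of $B$ gives $x^Te^{sB}x\le|x|^{2(1-s)}(x^Te^Bx)^s$ for $0<s<1$. Hence $f''\le Kf'$. Thus $e^{-Kt}f'(t)$ is nonincreasing, so $f'(t)\le e^{Kt}f'(0)$ for $t\ge0$, with the reverse inequality for $t\le0$. For either sign of $\theta$, integration gives $f(\theta)-f(0)\le f'(0)\int_0^\theta e^{Kt}dt$. ∎

**Proposition 1.** *Let $h(a):=a\ln a-a+1$. The event $\{\lambda_{\min}(\mathbf G)\le a\}$ for $0<a<1$, and the event $\{\lambda_{\max}(\mathbf G)\ge a\}$ for $a>1$, each have probability at most $m\,e^{-h(a)n/K}$.*

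**Proof:** Take $\theta=(\ln a)/K$, $x_i=\varphi(y^i)$ and $A_i=\theta\sum_{l\le i}x_lx_l^T$, with $A_0=0$. By independence, $\mathbb E(x_i^Te^{A_{i-1}}x_i)=\mathbb E\operatorname{tr}e^{A_{i-1}}$. Lemma 1 therefore gives
$$\mathbb E\operatorname{tr}e^{A_i}\le\Big(1+\frac{a-1}K\Big)\mathbb E\operatorname{tr}e^{A_{i-1}}\le e^{(a-1)/K}\,\mathbb E\operatorname{tr}e^{A_{i-1}} .$$
Since $A_n=\theta n\mathbf G$, we obtain $\mathbb E\operatorname{tr}e^{\theta n\mathbf G}\le m\,e^{(a-1)n/K}$. On the event in question $\operatorname{tr}e^{\theta n\mathbf G}\ge e^{\theta na}$, and Markov's inequality concludes the proof. ∎

## 3 Multivariate polynomial spaces

Let $\rho$ be a product of copies of a measure on $[-1,1]$ with orthonormal polynomials $p_0=1,p_1,\dots$, and set $\gamma_k:=\|p_k\|_{L^\infty([-1,1])}^2$. If $\Lambda$ is a finite lower set, the products $\prod_jp_{\nu_j}(y_j)$ with $\nu\in\Lambda$ belong to $\mathbb P_\Lambda$ and form an orthonormal basis of it. Consequently
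$$K(\mathbb P_\Lambda)\le\sum_{\nu\in\Lambda}\prod_j\gamma_{\nu_j}.\tag{3}$$

For the uniform measure, the $p_k$ are the normalized Legendre polynomials and $\gamma_k=2k+1$.

**Lemma 2.** *Every finite lower set satisfies $\sum_{\nu\in\Lambda}\prod_j(2\nu_j+1)\le(\#\Lambda)^2$.*

**Proof:** Exactly $2k+1$ pairs of nonnegative integers have maximum $k$. Hence exactly $\prod_j(2\nu_j+1)$ pairs $(\alpha,\beta)\in\mathcal F^2$ have coordinatewise maximum $\alpha\vee\beta=\nu$. The sum therefore counts the pairs with $\alpha\vee\beta\in\Lambda$. Since $\Lambda$ is lower, all these pairs lie in $\Lambda\times\Lambda$. ∎

The count in this proof is the classical one for pairs of integers with a given least common multiple. The proof also shows that equality holds for a nonempty $\Lambda$ exactly when $\Lambda$ is closed under $\vee$, that is, when it is a rectangle $\{\mu:\mu\le\nu\}$.

For a non-integer exponent we use the following principle: a bound that holds for univariate lower sets holds for all lower sets. Tensorization by Minkowski's inequality is an old device, used for instance by Block and Savits [10]. Related integral inequalities for decreasing functions are studied in [11].

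**Lemma 3.** *Let $q\ge1$, $\gamma_0=1$ and $\gamma_k\ge0$. Suppose that $\gamma_0+\dots+\gamma_{N-1}\le N^q$ for all $N\ge1$. Then every finite lower set satisfies $\sum_{\nu\in\Lambda}\prod_j\gamma_{\nu_j}\le(\#\Lambda)^q$.*

**Proof:** Only finitely many coordinates are nonzero on $\Lambda$, so we may induct on $d<\infty$. The case $d=1$ is the hypothesis. For $d>1$, write $\nu=(k,\mu)$ and consider the slices $\Lambda_k=\{\mu:(k,\mu)\in\Lambda\}$ and the columns $C_\mu=\{k:(k,\mu)\in\Lambda\}$. All of them are lower sets, and $\#\Lambda_k=\sum_\mu\mathbf 1_{C_\mu}(k)$. Put $|f|_\gamma:=(\sum_k\gamma_k|f(k)|^q)^{1/q}$. The induction hypothesis on the slices, the triangle inequality and the case $d=1$ on the columns give, in this order,
$$\Big(\sum_{\nu\in\Lambda}\prod_j\gamma_{\nu_j}\Big)^{1/q}\le\Big|\sum_\mu\mathbf 1_{C_\mu}\Big|_\gamma\le\sum_\mu|\mathbf 1_{C_\mu}|_\gamma\le\sum_\mu\#C_\mu=\#\Lambda.\qquad∎$$

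For the Chebyshev measure $dt/(\pi\sqrt{1-t^2})$, one has $p_k(\cos\theta)=\sqrt2\cos k\theta$ and $\gamma_k=2$ for $k\ge1$. The hypothesis of Lemma 3 then reads $2N-1\le N^q$. For $q=\ln3/\ln2$ this is an equality at $N=1$ and $N=2$, so by convexity it holds for all $N\ge2$.

Together with (3) and Lemma 2, this proves that in both cases of Theorem 1
$$K(\mathbb P_\Lambda)\le m^q.\tag{4}$$

**Remark 1.** Lemma 3 also covers the uniform measure, since $\sum_{k<N}(2k+1)=N^2$. It gives the Jacobi estimate [1, (68)] as well. Indeed, if $\gamma_k\le C^2(k+1)^{2\theta}$ with $C\ge1$ and $\theta\ge0$, the same convexity argument gives
$$\sum_{k<N}\gamma_k\le N^{2\theta}\big(1+C^2(N-1)\big)\le N^{2\theta+\log_2(1+C^2)} .$$

## 4 Approximation of Hilbert-valued functions

The passage from the Gram matrix to the error follows [3] for (ii) and [1, 4] for (iii). We treat exact and noisy data, and scalar and $X$-valued functions, in one computation.

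**Proof of Theorem 1:** Apply §2 to $V=\mathbb P_\Lambda$. By (1) and (4),
$$\frac Kn\le\frac\kappa{\ln n},$$
and in particular $m\le K\le n$. Whenever $h(a)\ge\zeta$, the bound in Proposition 1 is therefore at most $m\,n^{-1-r}\le n^{-r}$. Since $h(1/2)=\zeta$, the event
$$\Omega:=\{\lambda_{\min}(\mathbf G)>1/2\}$$
has probability at least $1-n^{-r}$.

Let $\mathbf G$ act on $X^m$ by matrix multiplication. If $v=\sum_jv_j\varphi_j$ and $\mathbf v=(v_j)\in X^m$, then $\|v\|=\|\mathbf v\|_{X^m}$ and $\|v\|_n^2=\langle\mathbf v,\mathbf G\mathbf v\rangle_{X^m}$. Diagonalizing $\mathbf G$ by an orthogonal matrix shows that
$$\lambda_{\min}(\mathbf G)\|v\|^2\le\|v\|_n^2\le\lambda_{\max}(\mathbf G)\|v\|^2.\tag{5}$$
It also shows that on $\Omega$ the operator $\mathbf G^{-1}$ has norm at most $2$ on $X^m$, and the least-squares minimizer is unique.

(i) We have $h(5/3)>0.18>\zeta$ and $h(3/2)=(1+r)\kappa^*$. Both assertions thus follow from (5) and Proposition 1.

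(ii) Let $Pu$ be the orthogonal projection of $u$ onto $X_\Lambda$, and put $\xi:=z-Pu(y)=(u-Pu)(y)+\eta$. On $\Omega$, the normal equations say that the coefficient vector of $w-Pu$ is $\mathbf G^{-1}\mathbf b$, where
$$\mathbf b:=\frac1n\sum_{i=1}^n\big(\varphi_j(y^i)\,\xi^i\big)_{j\le m}\in X^m .$$
The summands are independent. They are centered, because $u-Pu\perp X_\Lambda$ and $\mathbb E(\eta|y)=0$. Hence
$$n\,\mathbb E\|\mathbf b\|_{X^m}^2=\mathbb E\Big(|\varphi(y)|^2\big(\|(u-Pu)(y)\|_X^2+\|\eta\|_X^2\big)\Big)\le Ke_\Lambda^2+m\sigma^2 .$$
The projection onto the ball of radius $L$ is a contraction that fixes $u(y)$. So on $\Omega$,
$$\|u-\tilde w\|^2\le\|u-w\|^2=e_\Lambda^2+\|\mathbf G^{-1}\mathbf b\|_{X^m}^2\le e_\Lambda^2+4\|\mathbf b\|_{X^m}^2 .$$
Outside $\Omega$ we have $\|u-\tilde w\|^2\le4L^2$. Taking expectations and using $4K/n\le\epsilon(n)$ gives (ii).

(iii) On $\Omega$, and for any $v\in X_\Lambda$, the function $w-v$ is the orthogonal projection of $u-v$ onto $X_\Lambda$ for $\|\cdot\|_n$. Hence $\|w-v\|_n\le\|u-v\|_n\le\|u-v\|_{L^\infty}$ almost surely. By (5),
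$$\|u-w\|\le\|u-v\|+\|w-v\|\le\big(1+\lambda_{\min}(\mathbf G)^{-1/2}\big)\|u-v\|_{L^\infty}.$$
Let $v$ run through a minimizing sequence, and note that $\lambda_{\min}(\mathbf G)^{-1/2}<\sqrt2$ on $\Omega$. ∎

## 5 Application to elliptic PDEs with inclusions

Consider the Dirichlet problem for $-\operatorname{div}(a\nabla u)=f$, where $a=\bar a+\sum_{j\le d}y_j\psi_j$ is uniformly elliptic, $d$ is finite, and the $\psi_j$ have disjoint supports. The solution map is bounded in $X=H_0^1$. In the isotropic case, the analysis in [1, §5] starts from the estimate
$$\|u_\nu\|_X\le Ce^{-g|\nu|},\qquad |\nu|:=\nu_1+\dots+\nu_d,\tag{6}$$
for the orthonormal Legendre coefficients of $u$, with $C,g>0$. It is taken there from [12]. We make the same assumption and deduce the rate directly.

**Corollary 1.** *Let $d<\infty$, let $\rho$ be uniform and let $\eta=0$. Assume (6), and that $\|u(y)\|_X\le L$ on $\Gamma$. Put*
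$$\tau:=\frac{gd}e,\qquad T:=\Big(\frac{\tau^{2d}\zeta n}2\Big)^{\frac1{2d+1}},\qquad \phi:=\frac{C^2e^{gd/2}}{(1-e^{-g})^d}.$$
*Suppose that $n\ge2$ and $T\ge\max\{\tau,\ln n\}$, which holds for all large $n$. Let $\Lambda=\{|\nu|<W\}$, with $W$ the largest integer for which $\#\Lambda\le(T/\tau)^d$. Then*
$$\mathbb E\|u-\tilde w\|^2\le\Big(\Big(1+\frac{4\zeta}{T+\ln n}\Big)\phi+4L^2\Big)e^{-T}.$$

**Proof:** Since $T\ge\tau$, we have $W\ge1$. With $r=T/\ln n$,
$$\zeta n=2T(T/\tau)^{2d}\ge(T+\ln n)\,m^2=(1+r)\,m^2\ln n .$$
So (1) holds, with $n^{-r}=e^{-T}$ and $\epsilon(n)=4\zeta/(T+\ln n)$. By Theorem 1(ii), it remains to show that $e_\Lambda^2\le\phi e^{-T}$.

For $s>0$, the maximality of $W$ and the inequality $1-e^{-s}\ge se^{-s/2}$ give
$$(T/\tau)^d<\#\{|\nu|\le W\}\le\sum_\nu e^{s(W-|\nu|)}\le e^{s(W+d/2)}s^{-d}.$$
The choice $s=d/(W+d/2)$ yields $T<g(W+d/2)$. Therefore
$$e_\Lambda^2\le C^2\sum_{|\nu|\ge W}e^{-2g|\nu|}\le\frac{C^2e^{-gW}}{(1-e^{-g})^d}\le\phi e^{-T}.\qquad∎$$

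This is the estimate of [1, Theorem 2], with $e^{gd/2}$ in place of the larger factor $e^{2(e-1)gd/5}$ in the definition of $\phi$. The two restrictions on $T$ are implicit in the proof given there, which uses $r>1$ and $m>1$.

## 6 Conclusion

The quadratic sampling condition for the uniform measure has a combinatorial explanation. The sum that bounds $K(\mathbb P_\Lambda)$ counts the pairs of multi-indices whose maximum belongs to $\Lambda$, and there are at most $(\#\Lambda)^2$ of them. For the Chebyshev measure, the univariate exponent carries over to every lower set by the triangle inequality. Since the Gram matrix is a sum of rank-one terms, the rest of the theorem needs only Hölder's and Markov's inequalities and a variance computation.
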